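# Anytime economic dispatch over arbitrarily switching digraphs: the exact connectivity condition and a sharp bound on reallocated power

Claude

*Autonomous unpublished manuscript*

Abstract—**This paper studies the Laplacian-nonsmooth-gradient dynamics of Cherukuri and Cortés for economic dispatch with generator limits. We allow arbitrary convex costs and any time-varying weight-balanced digraph with locally integrable weights. Suppose that the initial allocation is feasible and that the penalty weight is at least the spread of the initial marginal costs. Then, with no connectivity assumption, there is a unique trajectory, and it stays feasible, never increases the cost, and converges to a point. The total power reallocated among $n$ generators is at most $2^{n-1}-1$ times the load in excess of the minimum generation, and this constant is optimal for every $n\ge2$. The limit is optimal for all problem data if and only if the minimum cut between each pair of generators has a divergent time integral. This condition can hold for graphs that are never connected, and joint connectivity does not imply it. We also give convergence rates under it.**

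## I. Introduction

In economic dispatch (ED), a group of generators has to share a load at least cost while each unit respects its own limits. A distributed algorithm for this task is *anytime* if its state is always feasible and its cost never increases. Cherukuri and Cortés [1] introduced such an algorithm, the Laplacian-nonsmooth-gradient dynamics. Their main result [1, Theorem 5.4] states that its trajectories approach the solution set when the costs are convex and continuously differentiable, the digraph is weight-balanced and strongly connected, and the penalty weight exceeds a graph-dependent threshold. They also observe that the digraph may switch if it stays strongly connected. Our aim is to determine exactly how much communication this dynamics needs, and how much power it can move around before it settles.

*Literature review:* The dynamics descends from the center-free methods of [3], [4]. For smooth costs without generator limits, methods of this type converge over jointly connected graphs, see [5], [6], [7] and [1, Proposition 4.5]. Limits can be included through smooth penalties, as in the recent work [8], but the problem solved is then an approximation. The work [2] removes the need for a feasible initialization on a fixed digraph and gives up feasibility during the transient. Feasible methods for more general constraints on fixed undirected graphs appear in [9], [10]. The methods in [11], [12] handle time-varying digraphs with auxiliary dual variables and are not descent methods on the feasible set.

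The closest result in spirit is due to Hendrickx and Tsitsiklis [13]. They prove that time-varying cut-balanced *linear* consensus systems have integrable disagreement and always converge, and they identify the connectivity that yields consensus. We borrow their idea of following the flow out of the agents with the largest values. Their monotone sums of sorted states do not carry over to heterogeneous costs, because the total output of the $k$ most expensive units jumps when two marginal costs cross.

We use two other known ideas. The first is the $L^1$ comparison principle for nonlinear diffusion [14], studied on graphs in [15]. The second is to bound the length of a curve through the support function of its future, as Manselli and Pucci [16] do for steepest descent in a fixed Euclidean metric. That pairwise exchanges can stall at boundary allocations is a classical observation in the theory of bilateral trade [17].

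*Statement of contributions:* We keep the dynamics of [1] and strengthen its convergence theorem. Throughout, the costs are convex and possibly nonsmooth, and the weights are balanced and locally integrable in time. No dwell time and no uniform bounds on the weights are assumed.

Our first contribution is a graph-independent penalty threshold under which each feasible initial allocation generates a unique anytime trajectory. This threshold is weaker than those in [1], [2] and cannot be lowered in general. Our second contribution is a bound on the length of this trajectory, with the constant $2^{n-1}-1$ for all costs and graphs. It gives convergence to a point, and a recursive construction shows that the constant is exact. Our third contribution is a necessary and sufficient condition on the communication signal for the limit to be optimal for all problem data, together with convergence rates. To our knowledge, neither the length bound nor the connectivity characterization was previously known.

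*Organization:* Section II collects preliminaries and Section III sets up the problem. Section IV bounds the length of a general class of curves. Section V contains the main theorem and the rates. Section VI proves sharpness, and Section VII concludes.

## II. Preliminaries

Let $n\ge2$ and $\mathcal V=\{1,\dots,n\}$. We write $\mathbf 1$ for the vector of ones and $[u]^+=\max\{u,0\}$. Vector inequalities are componentwise. For $x\in\mathbb R^n$ and $S\subseteq\mathcal V$, let $x_S=\sum_{i\in S}x_i$ and $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$. If $x_{\mathcal V}=0$, then
$$\max_{S}x_S=\sum_i[x_i]^+=\tfrac12\|x\|_1. \tag{1}$$

A set $S\subseteq\mathcal V$ is an *upper set* of $w\in\mathbb R^n$ if $w_i\ge w_j$ for all $i\in S$ and $j\notin S$. A vector $v$ is *downhill* for $w$ if $v_{\mathcal V}=0$ and $v_S\le0$ for every upper set $S$ of $w$. Its *flux* is then
$$\Psi(v,w)=\sum_{S\text{ upper set of }w}(-v_S).$$
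Sort the indices so that $w$ is nonincreasing, and let $S_k$ consist of the first $k$ of them. Each $S_k$ is an upper set, and the components of $v$ are the differences $v_{S_k}-v_{S_{k-1}}$. Hence a downhill vector satisfies
$$\tfrac12\|v\|_1\le\Psi(v,w). \tag{2}$$

### A. Graph theory

A weighted digraph on $\mathcal V$ is a matrix $\mathsf A=(a_{ij})$ with nonnegative entries. Its Laplacian is given by $(\mathsf Lw)_i=\sum_ja_{ij}(w_i-w_j)$. It is *weight-balanced* if $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. In that case $w^\top\mathsf Lw=\frac12\sum_{i,j}a_{ij}(w_i-w_j)^2$, and the cut weight $a(S)=\sum_{i\in S,j\notin S}a_{ij}$ satisfies $a(S)=a(\mathcal V\setminus S)$. The *minimum cut* between $i\ne j$ is
$$c_{ij}=c_{ji}=\min\{a(S)\mid i\in S,\ j\notin S\}.$$
It is at least $a_{ij}$, and it is positive exactly when a path joins $i$ to $j$.

*Lemma 2.1: (Flow across cuts):* Let $\mathsf A$ be weight-balanced, $w\in\mathbb R^n$, and $v=-\mathsf Lw$. Then

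(i) $v$ is downhill for $w$;

(ii) $-v_S\le a(S)\operatorname{osc}(w)$ for every $S$;

(iii) $c_{ij}|w_i-w_j|\le\Psi(v,w)$ for all $i\ne j$.

*Proof:* By balance, $(\mathsf Lw)_i=\sum_j(a_{ji}w_i-a_{ij}w_j)$. When we sum over $i\in S$, the terms with $j\in S$ cancel. Since $a(S)=a(\mathcal V\setminus S)$, for every $\mu\in\mathbb R$,
$$-v_S=\sum_{i\in S,\,j\notin S}\big(a_{ji}(w_i-\mu)+a_{ij}(\mu-w_j)\big). \tag{3}$$
In particular $v_{\mathcal V}=0$. The choice $\mu=\min_iw_i$ gives (ii). If $S$ is a nonempty proper upper set, the choice $\mu=\max_{j\notin S}w_j$ gives
$$-v_S\ge a(S)\Big(\min_{i\in S}w_i-\max_{j\notin S}w_j\Big)\ge0,$$
which proves (i). For (iii), add this inequality over the sets $S_k$ that separate $i$ from $j$. Each has $a(S_k)\ge c_{ij}$, and the gaps add up to $|w_i-w_j|$. ■

### B. Convex analysis and differential inclusions

For convex $g:\mathbb R\to\mathbb R$, the subdifferential $\partial g$ is monotone and locally bounded, has a closed graph, and maps compact intervals onto compact intervals [18]. We also use that finitely many pairwise intersecting intervals have a common point.

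A solution of $\dot x\in\mathcal H(t,x)$ is a locally absolutely continuous curve that satisfies the inclusion almost everywhere (a.e.). Local solutions exist if $\mathcal H$ has nonempty compact convex values, is upper semicontinuous in $x$, has a measurable selection in $t$ for each $x$, and is bounded on compact sets by an integrable function of $t$. A solution that stays in a compact set can be continued indefinitely [19, §7].

### C. A comparison principle

The next result adapts the $L^1$ comparison argument of [14], [15] to our setting.

*Lemma 2.2: (Comparison):* Let $u$ be an absolutely continuous curve in $\mathbb R^n$. Suppose that, for a.e. $t$, there are $w,e\in\mathbb R^n$ such that $u_i(t)w_i\ge0$ for all $i$ and $\dot u(t)-e$ is downhill for $w$. Then $\frac{d}{dt}\sum_i[u_i]^+\le\|e\|_1$ a.e.

*Proof:* Fix $t$ at which all $u_i$ and $[u_i]^+$ are differentiable. If $u_i(t)=0$, then $[u_i]^+$ and $[u_i]^+-u_i$ both have a minimum at $t$, so $\frac d{dt}[u_i]^+=\dot u_i=0$. Let
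$$S=\{i\mid u_i>0\}\cup\{i\mid u_i=0,\ w_i>0\}.$$
Then $w\ge0$ on $S$ and $w\le0$ off $S$, so $S$ is an upper set of $w$. Therefore $\frac d{dt}\sum_i[u_i]^+=\dot u_S\le e_S\le\|e\|_1$. ■

## III. Problem statement

Generator $i$ has output $P_i$, a convex cost $f_i:\mathbb R\to\mathbb R$, and finite limits $P_i^m\le P_i^M$. Given a load $P_l$, the ED problem is
$$\text{minimize } f(P)=\sum_if_i(P_i)\quad\text{subject to}\quad\mathbf 1^\top P=P_l,\quad P^m\le P\le P^M. \tag{4}$$
We assume that its feasible set $\mathcal F$ is nonempty, and denote the optimal value by $f^*$. As in [1], for $\epsilon>0$ let
$$f_i^\epsilon(x)=f_i(x)+\tfrac1\epsilon\big([x-P_i^M]^++[P_i^m-x]^+\big),\qquad f^\epsilon(P)=\sum_if_i^\epsilon(P_i).$$

A *communication signal* is a map $t\mapsto\mathsf A(t)$ on $[0,\infty)$ with locally integrable entries and weight-balanced values. The Laplacian-nonsmooth-gradient dynamics is
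$$\dot P\in-\mathsf L(t)\,\partial f^\epsilon(P). \tag{5}$$
It has local solutions by Section II-B. By Filippov's measurable selection lemma, every solution has a measurable *price* $\zeta(t)\in\partial f^\epsilon(P(t))$ with $\dot P=-\mathsf L(t)\zeta$ a.e.

We call $\epsilon$ *admissible* for $P(0)\in\mathcal F$ if
$$\frac1\epsilon\ge\operatorname{osc}(\zeta^0)\quad\text{for some }\zeta^0\in\partial f(P(0)). \tag{6}$$
For comparison, [1, Theorem 5.4] requires
$$\frac1\epsilon>\frac{2\max_i\sum_ja_{ij}}{\min\{a_{ij}\mid a_{ij}>0\}}\ \max_{P\in\mathcal F}\|\nabla f(P)\|_\infty, \tag{7}$$
and [2] requires $1/\epsilon>2\max_{P\in\mathcal F}\|\nabla f(P)\|_\infty$. Each of these implies (6) for every $P(0)\in\mathcal F$.

A pair $i\ne j$ is *persistent* if
$$\int_0^\infty c_{ij}(t)\,dt=\infty. \tag{8}$$
The *reallocated power* of a curve is $\mathcal R=\frac12\int_0^\infty\|\dot P\|_1dt$. When the load is constant, this is the sum of all the increases in output of all the units. Finally, we set
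$$\kappa_n=2^{n-1}-1.$$

## IV. Length of downhill curves

Here we bound the length of any feasible curve that moves power from higher to lower marginal costs. The graph plays no role in this section.

Let $h_i$ equal $f_i$ on $[P_i^m,P_i^M]$ and $+\infty$ elsewhere, and let $h(P)=\sum_ih_i(P_i)$. Each $\partial h_i$ is monotone, and $\partial f_i^\epsilon(x)\subseteq\partial h_i(x)$ for $x\in[P_i^m,P_i^M]$. We call $R$ a *level point* with price $\mu$ if $\mu\mathbf 1\in\partial h(R)$. Equivalently, each $R_i$ minimizes $f_i(x)-\mu x$ over $[P_i^m,P_i^M]$. Since the constraints in (4) are affine, the KKT conditions show that the solutions of (4) are the level points in $\mathcal F$.

A *downhill curve* is a locally absolutely continuous $P:[0,\infty)\to\mathcal F$ with a measurable price $\zeta(t)\in\partial h(P(t))$ such that $\dot P(t)$ is downhill for $\zeta(t)$ a.e. We abbreviate $\Psi(t)=\Psi(\dot P(t),\zeta(t))$.

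*Lemma 4.1: (Distance to level points):* Along a downhill curve, for every level point $R$, the quantities $\sum_i[P_i-R_i]^+$, $\sum_i[R_i-P_i]^+$, and $\|P-R\|_1$ are nonincreasing.

*Proof:* Let $\mu$ be the price of $R$. Apply Lemma 2.2 with $u=P-R$, $w=\zeta-\mu\mathbf 1$, and $e=0$. The sign condition holds because $\partial h_i$ is monotone, and $w$ has the same upper sets as $\zeta$. This handles the first quantity. The second differs from it by the constant $P_l-R_{\mathcal V}$, and the third is their sum. ■

The key observation is that a group of units which is the most expensive one at some instant never again produces more than it does at that instant.

*Lemma 4.2: (No return):* Along a downhill curve, if $S$ is an upper set of $\zeta(s)$, then $P_S(t)\le P_S(s)$ for all $t\ge s$.

*Proof:* Choose $\mu$ with $\zeta_i(s)\ge\mu\ge\zeta_j(s)$ for all $i\in S$ and $j\notin S$. For $i\in S$ and $x\ge P_i(s)$, the subgradient inequality gives $h_i(x)-\mu x\ge h_i(P_i(s))-\mu P_i(s)$. Hence $h_i(x)-\mu x$ has a minimizer $R_i\le P_i(s)$. In the same way, for $j\notin S$ there is a minimizer $R_j\ge P_j(s)$ of $h_j(x)-\mu x$. The vector $R$ is a level point, so Lemma 4.1 yields
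$$P_S(t)-R_S\le\sum_{i\in\mathcal V}[P_i(t)-R_i]^+\le\sum_{i\in\mathcal V}[P_i(s)-R_i]^+=P_S(s)-R_S.\quad■$$

*Theorem 4.3: (Length of downhill curves):* Every downhill curve satisfies
$$\mathcal R\le\int_0^\infty\Psi(t)\,dt\le\frac{\kappa_n}{2}\,\sup_{s,t\ge0}\|P(t)-P(s)\|_1. \tag{9}$$
In particular, it converges to a point of $\mathcal F$.

*Proof:* The first inequality is (2). For a nonempty proper set $S$, let $T_S$ be the measurable set of times at which $S$ is an upper set of $\zeta(t)$. Then
$$\int_0^\infty\Psi\,dt=\sum_S\Phi_S,\qquad\Phi_S=\int_{T_S}(-\dot P_S)\,dt.$$

Define $G_S(t)=\sup_{\tau\ge t}P_S(\tau)$. This function is bounded and nonincreasing, hence differentiable a.e. The difference $G_S-P_S$ is nonnegative, and it vanishes on $T_S$ by Lemma 4.2. Its derivative is therefore zero at a.e. point of $T_S$. Consequently,
$$\Phi_S=\int_{T_S}(-\dot G_S)\,dt\le G_S(0)-\lim_{t\to\infty}G_S(t)=\sup_tP_S(t)-\limsup_{t\to\infty}P_S(t).$$
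Since $P_{\mathcal V\setminus S}=P_l-P_S$, the same bound for the complement reads
$$\Phi_{\mathcal V\setminus S}\le\liminf_{t\to\infty}P_S(t)-\inf_tP_S(t).$$
Adding the two and using (1),
$$\Phi_S+\Phi_{\mathcal V\setminus S}\le\sup_tP_S(t)-\inf_tP_S(t)\le\tfrac12\sup_{s,t}\|P(t)-P(s)\|_1.$$
There are exactly $\kappa_n$ unordered pairs $\{S,\mathcal V\setminus S\}$ of nonempty sets, which proves (9). As $\mathcal F$ is compact, the length is finite and the limit exists in $\mathcal F$. ■

## V. Convergence of the Laplacian-nonsmooth-gradient dynamics

We first show that the solutions of (5) are downhill curves. We then identify their limits and bound their rate of convergence.

### A. Uniqueness and feasibility

*Lemma 5.1: (Well-posedness and anytime property):* Fix a communication signal. For any two solutions $P,Q$ of (5), the functions $\sum_i[P_i-Q_i]^+$ and $\|P-Q\|_1$ are nonincreasing. If $P(0)\in\mathcal F$ and $\epsilon$ is admissible, then (5) has a unique solution on $[0,\infty)$. It is a downhill curve, it is the same for all admissible $\epsilon$, and
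$$\frac d{dt}f(P(t))=-\frac12\sum_{i,j}a_{ij}(t)(\zeta_i-\zeta_j)^2\quad\text{a.e.} \tag{10}$$

*Proof:* Let $\zeta,\xi$ be the prices of $P,Q$, and put $u=P-Q$ and $w=\zeta-\xi$. Then $u_iw_i\ge0$ by monotonicity, and $\dot u=-\mathsf Lw$ is downhill for $w$ by Lemma 2.1. Lemma 2.2 shows that $\sum_i[u_i]^+$ is nonincreasing. Exchanging $P$ and $Q$ gives the claim for $\|u\|_1$, and uniqueness follows.

Take $\zeta^0$ as in (6) and let $\mu=\max_i\zeta_i^0$. The set $\partial f_i^\epsilon(P_i(0))$ contains $\zeta_i^0\le\mu$. The set $\partial f_i^\epsilon(P_i^M)$ contains
$$\max\partial f_i(P_i^M)+\tfrac1\epsilon\ge\zeta_i^0+\tfrac1\epsilon\ge\mu.$$
Because $\partial f_i^\epsilon$ maps intervals onto intervals, there is $R_i\in[P_i(0),P_i^M]$ with $\mu\in\partial f_i^\epsilon(R_i)$. Since $\mathsf L\mathbf 1=0$, the constant curve $R$ solves (5). The first part of the lemma now gives $P(t)\le R\le P^M$. The symmetric argument with $\mu=\min_i\zeta_i^0$ gives $P(t)\ge P^m$. The load is conserved by Lemma 2.1(i). Thus the solution stays in $\mathcal F$, exists for all time, and is a downhill curve.

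The solutions for two admissible values of $\epsilon$ both have prices in $\partial h$. As $\partial h$ is monotone, the argument of the first paragraph shows that they coincide.

Finally, $f(P(\tau))=f^\epsilon(P(\tau))$ is locally absolutely continuous. For each $t$, the function $\tau\mapsto f^\epsilon(P(\tau))-\zeta(t)^\top P(\tau)$ has a minimum at $\tau=t$. Hence $\frac d{dt}f(P)=\zeta^\top\dot P=-\zeta^\top\mathsf L\zeta$ a.e., which is (10). ■

### B. Main result

*Theorem 5.2: (Convergence under arbitrary switching):* Fix a communication signal. For any convex costs, any $P(0)\in\mathcal F$, and any admissible $\epsilon$, the following hold.

(i) The dynamics (5) has a unique solution. It stays in $\mathcal F$ and its cost is nonincreasing.

(ii) The solution converges to a point $P^\infty\in\mathcal F$. For every solution $P^*$ of (4),
$$\mathcal R\le(2^{n-1}-1)\min\big\{P_l-\mathbf 1^\top P^m,\ \ \mathbf 1^\top P^M-P_l,\ \ \|P(0)-P^*\|_1\big\}. \tag{11}$$

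(iii) For every persistent pair, $\partial f_i^\epsilon(P_i^\infty)\cap\partial f_j^\epsilon(P_j^\infty)\ne\emptyset$. If all pairs are persistent, then $P^\infty$ solves (4).

Conversely, if some pair is not persistent, there are an ED problem with linear costs, a feasible $P(0)$, and an admissible $\epsilon$ for which $P^\infty$ does not solve (4).

*Proof:* Part (i) is contained in Lemma 5.1.

For (ii), apply Theorem 4.3 and bound $\|P(t)-P(s)\|_1$ by the triangle inequality through $P^m$, $P^M$, or $P^*$. We have $\|P(t)-P^m\|_1=P_l-\mathbf 1^\top P^m$ and $\|P(t)-P^M\|_1=\mathbf 1^\top P^M-P_l$. Also, $\|P(t)-P^*\|_1\le\|P(0)-P^*\|_1$ by Lemma 4.1.

For (iii), Lemma 2.1(iii) and Theorem 4.3 give
$$\int_0^\infty c_{ij}(t)\,|\zeta_i(t)-\zeta_j(t)|\,dt\le\int_0^\infty\Psi\,dt<\infty.$$
If the pair is persistent then, as $c_{ij}$ is locally integrable, there are times $t_k\to\infty$ with $\zeta_i(t_k)-\zeta_j(t_k)\to0$. Prices are bounded, so along a subsequence $\zeta_i(t_k)$ and $\zeta_j(t_k)$ have a common limit. By the closed graph property, it belongs to both $\partial f_i^\epsilon(P_i^\infty)$ and $\partial f_j^\epsilon(P_j^\infty)$.

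If all pairs are persistent, the $n$ intervals $\partial f_i^\epsilon(P_i^\infty)$ intersect pairwise and so share a point $\mu$. Then $P^\infty$ minimizes $f^\epsilon$ on the hyperplane $\mathbf 1^\top P=P_l$. Since $P^\infty\in\mathcal F$ and $f^\epsilon=f$ on $\mathcal F$, it solves (4).

For the converse, relabel so that $C=\int_0^\infty c_{12}\,dt<\infty$, and put $b=6C+1$. Give every unit the limits $[0,b]$, and let
$$f_1(x)=x,\qquad f_2(x)=0,\qquad f_r(x)=-x\quad(r\ge3).$$
Take $P(0)=(b,0,b,\dots,b)$, $P_l=(n-1)b$, and $\epsilon=1/2$, which is admissible. The only solution of (4) is $(0,b,b,\dots,b)$.

The vector $R=(0,0,b,\dots,b)$ is a level point with price $0$, and $P(0)\ge R$. Lemma 4.1 gives $P(t)\ge R$, so $P_r\equiv b$ for $r\ge3$. All prices lie in $[-3,3]$. For a.e. $t$, choose $S$ with $1\in S$, $2\notin S$, and cut weight $c_{12}(t)$. Lemma 2.1(ii) yields
$$-\dot P_1=-\dot P_S\le6\,c_{12}(t).$$
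Thus $P_1^\infty\ge b-6C=1$, and $P^\infty$ is not optimal. ■

For a fixed strongly connected digraph, every $c_{ij}$ is a positive constant. Since (7) implies (6), Theorem 5.2 contains [1, Theorem 5.4].

*Remark 5.3: (Persistence and joint connectivity):* A signal that cycles periodically through all undirected edges, one at a time, makes every pair persistent. For $n\ge3$, it is never connected. On the other hand, for $n=3$, a signal that alternates between the edges $\{1,3\}$ and $\{3,2\}$ is uniformly jointly connected but has $c_{12}\equiv0$. Therefore [1, Proposition 4.5] does not extend to problems with generator limits. The reason is that a saturated unit can pass power between two neighbors only while it is linked to both. If each $\partial f_i^\epsilon(P_i^\infty)$ is a singleton, part (iii) gives optimality as soon as the persistent pairs form a connected graph, in agreement with [13]. •

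The limits need not hold initially if one only asks for convergence. For fixed digraphs, convergence to the solution set from such initial conditions follows from [2, Theorem 4.1].

*Corollary 5.4: (Initial violation of the limits):* Suppose that all pairs are persistent and that (6) holds strictly for some $P(0)\in\mathcal F$. Then every solution $Q$ of (5) with $\mathbf 1^\top Q(0)=P_l$ converges to a solution of (4).

*Proof:* Let $P$ be the solution starting at $P(0)$. By Lemma 5.1, $\|Q-P\|_1$ is nonincreasing, so $Q$ exists for all time and stays in some compact box. It is a downhill curve for the costs $f_i^\epsilon$ and this larger box. Theorem 4.3 and the proof of Theorem 5.2(iii) show that $Q$ converges to a minimizer $Q^\infty$ of $f^\epsilon$ on the load hyperplane.

Choose $\epsilon'>\epsilon$ that is still admissible for $P(0)$. By the proof of Theorem 5.2(iii), the minimum of $f^{\epsilon'}$ on the hyperplane is $f^*$. At points of the hyperplane outside $\mathcal F$ we thus have $f^\epsilon>f^{\epsilon'}\ge f^*=f^\epsilon(P^\infty)$. Hence $Q^\infty$ belongs to $\mathcal F$ and solves (4). ■

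### C. Convergence rates

In this subsection, $P(0)\in\mathcal F$, $\epsilon$ is admissible, and $P^*$ is a solution of (4). We write $\Delta(t)=f(P(t))-f^*$ and $d_0=\|P(0)-P^*\|_1$.

Suppose that all pairs are persistent. Then, for any $\gamma>0$, there are times $0=t_0<t_1<\cdots$ with
$$\int_{t_k}^{t_{k+1}}c_{ij}\,dt\ge\gamma\quad\text{for all }k\text{ and all }i\ne j.$$
Let $\Gamma$ be the largest length of the intervals $\partial f_i^\epsilon([P_i^m,P_i^M])$.

*Proposition 5.5: (Rates under persistence):* For such times,
$$\sum_{k\ge0}\Delta(t_k)\le\kappa_nd_0\Big(2\Gamma+\frac{d_0}{2\gamma}\Big),$$
and so $\Delta(t_k)=o(1/k)$. If each $f_i$ is $\sigma$-strongly convex on $[P_i^m,P_i^M]$, then, with $K=\kappa_n(4+n/(\gamma\sigma))$,
$$\|P(t_k)-P^*\|_1\le K(1-1/K)^kd_0.$$

*Proof:* Let $d_k=\|P(t_k)-P^*\|_1\le d_0$ and $\ell_k=\int_{t_k}^{t_{k+1}}\Psi\,dt$. Theorem 4.3, applied from time $t_k$, and Lemma 4.1 give
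$$\sum_{r\ge k}\ell_r\le\kappa_nd_k. \tag{12}$$

Fix $k$, and put $x=P(t_k)$ and $\rho=\ell_k/(2\gamma)$. The sets $J_i=P_i([t_k,t_{k+1}])$ and $I_i=\partial f_i^\epsilon(J_i)$ are compact intervals. Integrating Lemma 2.1(iii) over $[t_k,t_{k+1}]$ gives $\gamma\operatorname{dist}(I_i,I_j)\le\ell_k$. The intervals $I_i+[-\rho,\rho]$ therefore intersect pairwise and share a point $\mu$. We obtain $y_i\in J_i$ and $\xi_i\in\partial f_i^\epsilon(y_i)$ with
$$\|\xi-\mu\mathbf 1\|_\infty\le\rho,\qquad\|x-y\|_1\le2\ell_k, \tag{13}$$
where the second bound follows from (2). By convexity and $\mathbf 1^\top(x-P^*)=0$,
$$\begin{aligned}\Delta(t_k)&\le\zeta(t_k)^\top(x-y)+\xi^\top(y-P^*)\\&=(\zeta(t_k)-\xi)^\top(x-y)+(\xi-\mu\mathbf 1)^\top(x-P^*)\le2\Gamma\ell_k+\rho d_0.\end{aligned}$$
Summing over $k$ and using (12) proves the first bound. A nonincreasing summable sequence is $o(1/k)$.

Now assume strong convexity, and let $\mu^*$ be a price of the level point $P^*$. Suppose that $\mu\le\mu^*$. Whenever $y_i>P_i^*$, strong monotonicity of $\partial h_i$ gives $\sigma(y_i-P_i^*)\le\xi_i-\mu^*\le\rho$. By (1) and (13),
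$$\tfrac12d_k=\sum_i[x_i-P_i^*]^+\le2\ell_k+n\rho/\sigma.$$
If $\mu>\mu^*$, the same bound follows by using $[P_i^*-x_i]^+$ instead. Thus $d_k\le(4+n/(\gamma\sigma))\ell_k$ for every $k$. By (12), the tails $\Sigma_k=\sum_{r\ge k}d_r$ satisfy $\Sigma_k\le Kd_k$. It follows that $\Sigma_{k+1}=\Sigma_k-d_k\le(1-1/K)\Sigma_k$, and hence $d_k\le\Sigma_k\le(1-1/K)^kKd_0$. ■

The rate of (5) is left open in [1]. When the whole graph is connected often enough, the standard argument of [1, Proposition 4.3] combines with Lemma 4.1 to give bounds without the factor $\kappa_n$.

*Proposition 5.6: (Rates under instantaneous connectivity):* Let $\lambda(t)$ be the second smallest eigenvalue of $\mathsf L(t)+\mathsf L(t)^\top$, and let $\Lambda(t)=\int_0^t\lambda\,ds$. Then $\Delta(t)\le d_0^2/\Lambda(t)$ whenever $\Lambda(t)>0$. If each $f_i$ is $\sigma$-strongly convex on $[P_i^m,P_i^M]$, then $\Delta(t)\le\Delta(0)e^{-\sigma\Lambda(t)}$.

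*Proof:* Assume $d_0>0$, since otherwise $\Delta\equiv0$. Let $z$ be the projection of $\zeta$ orthogonal to $\mathbf 1$, and let $u=P-P^*$. By (10), $\dot\Delta\le-\frac\lambda2\|z\|_2^2$. By (1) and Lemma 4.1, $\|u\|_2^2\le\|u\|_\infty\|u\|_1\le d_0^2/2$. Convexity gives $\Delta\le z^\top u$, so $\dot\Delta\le-\lambda\Delta^2/d_0^2$. Under strong convexity, $\Delta\le z^\top u-\frac\sigma2\|u\|_2^2\le\|z\|_2^2/(2\sigma)$, so $\dot\Delta\le-\sigma\lambda\Delta$. Both claims follow by integration. ■

## VI. Sharpness of the bounds

Theorem 5.2 already shows that the connectivity condition is exact. Here we treat the penalty threshold and the constant $\kappa_n$.

### A. The penalty threshold

Consider two units joined by an undirected edge of weight one, with limits $[0,2]$, costs $f_1(x)=0$ and $f_2(x)=x$, and $P(0)=(2,1)$. Condition (6) reads $1/\epsilon\ge1$. If it fails, then $\dot P_1=\zeta_2-\zeta_1\ge1-1/\epsilon>0$ for small $t$, and the solution leaves $\mathcal F$ at once. Thus the right-hand side of (6) cannot be multiplied by any constant smaller than one.

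### B. The constant in the length bound

We build long trajectories through a recursion like that of the Tower of Hanoi. Consider units with continuous nondecreasing marginal costs $g_r$ on intervals $[0,b_r]$. A *transfer* of an amount $\delta>0$ from unit $p$ to unit $q$ changes their outputs from $x_p,x_q$ to $x_p-\delta,x_q+\delta$, within their limits. It is *strict* if $g_p(x_p-\delta)>g_q(x_q+\delta)$. The *volume* of a sequence of transfers is the sum of their amounts.

A *$k$-relay* on $(\alpha,\beta)$ consists of the following:

- $k$ units with marginal costs $g_r:[0,b_r]\to(\alpha,\beta)$;
- a source with constant marginal cost $\beta$, which only gives, and a sink with constant marginal cost $\alpha$, which only receives;
- a finite sequence of strict transfers among them, at the beginning and end of which the $k$ units have zero output.

Its *throughput* is the amount given by the source, and its *size* is $\sum_rb_r$.

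We also need to combine marginal costs whose ranges are in increasing order. To *stack* them, we place their domains from left to right, separated by short gaps, and interpolate affinely across the gaps. The result is continuous and nondecreasing.

*Lemma 6.1: (Doubling):* For every integer $k\ge0$, $\alpha<\beta$, and $\eta>0$, there is a $k$-relay on $(\alpha,\beta)$ with throughput $1$, size at most $\eta$, and volume at least $2^k-\eta$.

*Proof:* Given a relay with throughput $\theta>0$, scale all domains and amounts by $1/(N\theta)$ and repeat the sequence $N$ times. The throughput becomes $1$, the ratio of volume to throughput is unchanged, and the size tends to zero as $N\to\infty$. It thus suffices to find relays whose ratio is at least $2^k$ minus an arbitrarily small error.

For $k=0$, use one transfer from the source to the sink. Assume the lemma for $k$, and let $\gamma=(\alpha+\beta)/2$. Take a lower $k$-relay on $(\alpha,\gamma)$ and an upper $k$-relay on $(\gamma,\beta)$, both with parameter $\eta$. For each $r\le k$, stack the two marginal costs of unit $r$, using gaps of total length at most $\eta$ over all units. Give unit $k+1$ the constant marginal cost $\gamma$ on $[0,1]$. Proceed in four steps.

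1. From the source, raise each unit $r\le k$ to the left end of its upper piece. This takes a total amount of at most $2\eta$.
2. Run the upper relay on the upper pieces, with unit $k+1$ as its sink.
3. Empty the units $r\le k$ into the sink.
4. Run the lower relay on the lower pieces, with unit $k+1$ as its source.

The transfers in steps 1 and 3 are strict because all the $g_r$ take values in $(\alpha,\beta)$. Those in steps 2 and 4 are strict by induction. All $k+1$ units end at zero. The throughput is at most $1+2\eta$ and the volume is at least $2^{k+1}-2\eta$. Letting $\eta\to0$ completes the induction. ■

*Theorem 6.2: (Optimality of $2^{n-1}-1$):* For every $n\ge2$ and $\theta>0$, there are an ED problem with continuously differentiable convex costs, $P^m=0$ and $P_l>0$, a feasible $P(0)$, an admissible $\epsilon$, and a piecewise constant signal of connected undirected graphs such that
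$$\mathcal R\ge(2^{n-1}-1-\theta)P_l.$$
Hence the constants in (9) and (11) cannot be improved.

*Proof:* We first define the problem. Let $\gamma_s=n-s$ and $\eta>0$. For $s=1,\dots,n-1$, let $\mathsf R_s$ be an $(s-1)$-relay on $(\gamma_{s+1},\gamma_s)$ given by Lemma 6.1, with its units labeled $1,\dots,s-1$.

For $r<n$, obtain $g_r$ by stacking the marginal costs of unit $r$ in $\mathsf R_{n-1},\mathsf R_{n-2},\dots,\mathsf R_{r+1}$, followed by a *plateau* of length $1$ at height $\gamma_r$. Choose the gaps to have total length at most $\eta$ over all units. Start unit $1$ at the right end of its plateau, units $2,\dots,n-1$ at the left ends of theirs, and unit $n$ at zero. The resulting load satisfies $1\le P_l\le1+n\eta$. Give unit $n$ the constant marginal cost $\gamma_n=0$ on $[0,P_l]$, which is its plateau.

The limits of each unit are the endpoints of the domain of $g_r$. Extend $g_r$ to $\mathbb R$ by constants and set $f_r(x)=\int_0^xg_r$. All marginal costs lie in $[0,n-1]$, so $\epsilon=1/n$ is admissible.

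Next, perform stages $s=1,\dots,n-1$. In stage $s$, first lower each unit $r<s$ to the left end of its piece from $\mathsf R_s$ by a transfer to unit $n$. These transfers are strict because that piece has values above $\gamma_{s+1}\ge0$. Then run $\mathsf R_s$, with unit $s$ as source and unit $s+1$ as sink, both on their plateaus. This is possible because the plateau of unit $s$ is full, either initially or from stage $s-1$. Moreover, the plateau of unit $s+1$ is empty if $s+1<n$, and unit $n$ can hold the entire load. The total volume is at least
$$\sum_{s=1}^{n-1}(2^{s-1}-\eta)\ge\kappa_n-n\eta.$$

To realize a strict transfer of $\delta$ from $p$ to $q$ by (5), activate only the undirected edge $\{p,q\}$, with weight one, for the finite time
$$\int_0^\delta\frac{dy}{g_p(x_p-y)-g_q(x_q+y)}.$$
With the price $\zeta=\nabla f(P)\in\partial f^\epsilon(P)$, the solution performs exactly this transfer. Concatenation gives a signal and a solution $P$ on an interval $[0,T]$. If $0=\tau_0<\dots<\tau_N=T$ are the switching instants, then $\frac12\sum_k\|P(\tau_{k+1})-P(\tau_k)\|_1$ equals the total volume.

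It remains to make the graphs connected. Add $\rho>0$ to all off-diagonal weights on $[0,T]$, and use the complete graph afterwards. Let $P^\rho$ be the corresponding solution, with price $\zeta^\rho$. It stays in $\mathcal F$, so $\zeta^\rho$ is bounded independently of $\rho$. On $[0,T]$,
$$\dot P^\rho-\dot P=-\mathsf L(t)(\zeta^\rho-\zeta)+e,\qquad\|e\|_1=O(\rho),$$
where $\mathsf L(t)$ is the unperturbed Laplacian. Lemma 2.2 and (1) imply that $P^\rho\to P$ uniformly on $[0,T]$ as $\rho\to0$. Evaluating at the instants $\tau_k$, the reallocated power of $P^\rho$ is at least $\kappa_n-(n+1)\eta$ for small $\rho$. Since $1\le P_l\le1+n\eta$, the claim follows by taking $\eta$ small. ■

## VII. Conclusions

For convex costs, feasible initialization, and an admissible penalty, the Laplacian-nonsmooth-gradient dynamics is anytime and converges to a point under every locally integrable weight-balanced signal. Its limit is optimal for all problem data exactly when every pair of generators is persistent. The worst-case ratio of reallocated power to load in excess of the minimum generation is exactly $2^{n-1}-1$. Our analysis concerns continuous time and one scalar output per unit. The constants in Proposition 5.5 inherit the factor $2^{n-1}-1$, and we do not claim that they are sharp. Whether they can be made polynomial in $n$, and which connectivity is needed when each unit schedules several coupled periods, are questions we leave open.
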